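# Optimal multi-shot shadow estimation with random Pauli measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-shot shadow estimation measures an $n$-qubit state in $M$ random settings, with $K$ shots in each. For random Pauli measurements, the extra shots are known to help for particular states. Here we ask whether they help in the worst case over all states and all observables of unit Frobenius norm. If the data are converted into observable-independent snapshots, they do not: the variance stays of order $(1+1/\sqrt2)^n/M$ for every $K$. If the post-processing may depend on the observable, they help exponentially. For $M\le 3^n/2$, we show that the least worst-case variance of any unbiased estimator is
$$\Theta\Big(\frac1M\Big[\Big(\frac32\Big)^n+\frac1K\Big(1+\frac1{\sqrt2}\Big)^n\Big]\Big).$$
Thus each setting can be reused $[(2+\sqrt2)/3]^n$ times at only a constant-factor cost in copies, and further reuse saves at most a constant factor in settings. The main tool is an uncertainty relation: the absolute expectation values of any set of Pauli strings sum to at most the number of settings that measure one of them.

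## 1 Introduction

Randomized measurements allow one to collect data from a quantum system first and decide later which of its properties to estimate [1,2]. In shadow estimation [1], every copy of the state is measured in a fresh random basis. Random Pauli measurements are the simplest choice in experiments, since they need only single-qubit rotations.

Changing the basis usually takes much longer than repeating a shot. This motivates the multi-shot scheme, in which each of $M$ random settings is used $K$ times [3–5]. Zhou and Liu [3] showed that its variance is controlled by two norms of the observable $O$. The shadow-norm (Snorm) bounds the part that decreases with $K$, and their cross-shadow-norm (XSnorm) bounds the part that remains. For a Pauli observable under Pauli measurements the two norms coincide, so the advantage they found requires a state with a small expectation value. Further advantages have been obtained from prior knowledge of the state [6] and, for Clifford measurements, from nonstabilizerness [7].

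For general observables on $D=2^n$ dimensions, recent progress has mostly concerned the Snorm. The original bound $D\|O\|_2^2$ on its square [1] was improved to $D^{0.9675}\|O\|_2^2$ for positive observables [8], and then to the sharp value $\gamma^n\|O\|_2^2$ [9], where
$$\gamma:=1+1/\sqrt2,\qquad \gamma^n\approx D^{0.772}.$$
The fourth moment behind the XSnorm was studied in Ref. [10] for the standard estimator, with $O$ a density matrix. Observable-dependent post-processing has been developed through coefficient splitting [11,12] and dual-frame optimization [13,14]. These works do not determine whether extra shots can improve the worst-case guarantee, or how small the XSnorm can be made.

In this work, we answer both questions. For $\|O\|_2=1$ and $M\le3^n/2$, the worst-case variance multiplied by $M$ is as follows, up to constant factors.

| Post-processing | $K=1$ | General $K$ |
|---|---|---|
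| Best observable-independent snapshot | $\gamma^n$ | $\gamma^n$ |
| Best unbiased estimator | $\gamma^n$ | $(3/2)^n+\gamma^n/K$ |

Neither more shots nor better post-processing helps alone. Together they reduce the number of settings from $D^{0.772}$ to $D^{0.585}$, while the number of copies keeps its optimal order. The optimal estimator is linear in the outcome frequencies, and the experiment is unchanged.

## 2 Multi-shot shadow estimation with Pauli settings

In this section, we fix the notation and show the limitation of snapshots. Let $\mathcal P_n=\{I,X,Y,Z\}^n$ be the set of Pauli strings, and let $j_P$ be the number of identity factors in $P$. We expand an observable as
$$O=\sum_Po_PP,\qquad |o|^2:=\sum_Po_P^2=\|O\|_2^2/D .$$
A setting is a string $s\in\mathcal S_n=\{X,Y,Z\}^n$, with measurement basis $\{|s,\mathbf b\rangle\}$, $\mathbf b\in\{0,1\}^n$. It *measures* $P$, written $P\preceq s$, if $P_i\in\{I,s_i\}$ for every qubit $i$.

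In each of $M$ independent rounds, one draws a uniform setting and uses it to measure $K$ copies of $\rho$. An estimator is any real function of the recorded settings and outcomes. It is unbiased if its mean is $\operatorname{tr}(O\rho)$ for every $\rho$.

The standard estimator averages $\operatorname{tr}[O\hat\rho(s,\mathbf b)]$ over all shots, with the snapshot
$$\hat\rho(s,\mathbf b)=\bigotimes_{i=1}^n\big(3|s_i,b_i\rangle\langle s_i,b_i|-I\big).$$
We use the following known bound on its Snorm.

**Lemma 1** (Ref. [9]). *For every state and every observable,* $\ \mathbb E\operatorname{tr}[O\hat\rho(s,\mathbf b)]^2\le\gamma^n\|O\|_2^2$.

Hence the standard estimator has variance at most $\gamma^n\|O\|_2^2/M$. This guarantee cannot be improved by increasing $K$ or by choosing another snapshot.

**Proposition 1.** *Let $R(s,\mathbf b)$ be Hermitian operators with $\mathbb E\,R(s,\mathbf b)=\rho$ for every $\rho$. For all $M$ and $K$, there are a state and an observable with $\|O\|_2=1$ for which the average of $\operatorname{tr}[OR(s,\mathbf b)]$ over all shots has variance at least $(\gamma^n-1)/M$.*

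Both statements are proved in Appendix A.

## 3 Splitting rules and their cross-shadow-norm

In this section, we let the post-processing depend on $O$. A string $P$ is measured by $3^{j_P}$ settings, and its coefficient may be divided among them unevenly, as in Refs. [11,12].

**Definition 1.** *A splitting rule $\pi$ assigns to each $P$ a probability distribution $\pi(\cdot|P)$ on the settings that measure $P$. It defines*
$$O_s=3^n\sum_{P\preceq s}\pi(s|P)\,o_PP,\qquad
\Gamma_1^\pi(\sigma,O)=\mathbb E_s\operatorname{tr}(\sigma O_s^2),\qquad
\Gamma_2^\pi(\sigma,O)=\mathbb E_s[\operatorname{tr}(\sigma O_s)]^2 .$$
*Its Snorm and XSnorm are given by*
$$\|O\|_{\mathrm{shadow},\pi}^2=\max_{\sigma\ \mathrm{state}}\Gamma_1^\pi(\sigma,O),\qquad
\|O\|_{\mathrm{Xshadow},\pi}^2=\max_{\sigma\ \mathrm{state}}\Gamma_2^\pi(\sigma,O).$$

The uniform rule $\pi(s|P)=3^{-j_P}$ gives the standard estimator and the norms of Refs. [1,3].

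> **Algorithm 1.** Multi-shot estimation with a splitting rule
>
> **Input:** the data of $M$ rounds with $K$ shots each, and an observable $O$.
>
> 1. Choose a splitting rule $\pi$ from $O$ alone.
> 2. For each shot, with setting $s$ and outcome $\mathbf b$, compute $\langle s,\mathbf b|O_s|s,\mathbf b\rangle$.
> 3. Output the average $\hat O_\pi$ of these $MK$ numbers.

The operator $O_s$ is diagonal in the basis $s$, and $\mathbb E_sO_s=O$. Hence $\hat O_\pi$ is unbiased. The shots are independent once $s$ is given, so the variance formula of Ref. [3] carries over:
$$\operatorname{Var}(\hat O_\pi)=\frac1M\Big[\frac1K\Gamma_1^\pi(\rho,O)+\Big(1-\frac1K\Big)\Gamma_2^\pi(\rho,O)-\operatorname{tr}(O\rho)^2\Big].\tag{1}$$

To bound $\Gamma_2^\pi$, define for a nonnegative vector $t=(t_P)$
$$\Psi(\pi,t):=3^n\sum_s\Big(\sum_{P\preceq s}\pi(s|P)\,|o_P|\sqrt{t_P}\Big)^2,\qquad
\lambda_s:=\sum_{P\preceq s}\pi(s|P)\,o_P^2 .$$
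We call $\lambda_s$ the *load* of $s$, and note that $\sum_s\lambda_s=|o|^2$. With $t^\sigma_P:=\operatorname{tr}(\sigma P)^2$, the triangle and Cauchy–Schwarz inequalities give
$$\Gamma_2^\pi(\sigma,O)\le\Psi(\pi,t^\sigma),\qquad
\Psi(\pi,t)\le3^n\sum_s\lambda_s\sum_{P\preceq s}\pi(s|P)\,t_P .\tag{2}$$
The task is therefore to keep strings with large expectation values out of the same setting, without knowing the state.

## 4 Variance analysis for optimized rules

In this section, we first minimize the XSnorm and then control both norms together. Call a rule *balanced* if it minimizes $\sum_s\lambda_s^2$. This convex quadratic program is the classical load-balancing problem [15].

**Proposition 2.** *For every observable $O$, a balanced rule satisfies*
$$\|O\|^2_{\mathrm{Xshadow},\pi}\le(3/2)^n\|O\|_2^2 .$$
*Equality holds, for every rule, when $O$ is a Pauli string of full weight.*

For example, take $O=(c_0I+c_1Z)\otimes Z$, where throughout
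$$c_0=\sin(\pi/8),\qquad c_1=\cos(\pi/8).$$
The uniform rule reads both terms in the setting $ZZ$. Their contributions add, and the squared XSnorm is $3(2+\sqrt2)\approx10.24$. The balanced rule reads $IZ$ only in the settings $XZ$ and $YZ$, and obtains $\frac92c_0^2+9c_1^2\approx8.34$.

The next lemma shows that there are always enough settings to separate the terms in this way. For $H\subseteq\mathcal P_n$, let $N(H)$ be the set of settings that measure at least one string in $H$.

**Lemma 2.** *There is a polytope $\mathcal T_n\subseteq[0,1]^{\mathcal P_n}$ containing $t^\sigma$ for every state $\sigma$, such that*
$$\sum_{P\in H}\sqrt{(8/7)^{j_P}\,t_P}\le|N(H)|\qquad\text{for all }t\in\mathcal T_n,\ H\subseteq\mathcal P_n .\tag{3}$$
*With auxiliary variables, $\mathcal T_n$ is described by $\mathcal O(9^n)$ linear inequalities. In particular, every state obeys*
$$\sum_{P\in H}|\operatorname{tr}(\sigma P)|\le|N(H)| .$$

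Note that $|H|$ can exceed $|N(H)|$ by a factor as large as $(4/3)^n$. Related uncertainty relations bound sums of squared expectation values through the commutation structure of $H$ [16,17], whereas Eq. (3) counts settings. We prove it by induction on the qubits in Appendix B.

Proposition 2 says nothing about the shot noise of a balanced rule. To control it, we view Eq. (3) as Hall's condition for a fractional matching of strings to settings. Strings with large $t_P$ follow this matching, and the square root ensures that few of them share a setting. The remaining strings follow the uniform rule. A minimax argument then removes the dependence on $t$.

**Theorem 1.** *For every observable $O$ there is a splitting rule $\pi$ with*
$$\|O\|^2_{\mathrm{Xshadow},\pi}\le2\,(3/2)^n\|O\|_2^2,\qquad
\|O\|^2_{\mathrm{shadow},\pi}\le2\,\gamma^n\|O\|_2^2 .$$
*Hence, for all $\rho$, $M$ and $K$,*
$$\operatorname{Var}(\hat O_\pi)\le\frac2M\Big[\Big(\frac32\Big)^n+\frac{\gamma^n}K\Big]\|O\|_2^2 .\tag{4}$$
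*As $n\to\infty$, all factors $2$ can be replaced simultaneously by $1+o(1)$, uniformly in $O$.*

Proposition 2 and Theorem 1 are proved in Appendix C. The rule solves an explicit convex–concave problem of size polynomial in $D$. One may apply the theorem to the traceless part of $O$. If $O$ acts on $w$ qubits, one may replace $n$ by $w$ and take the Frobenius norm on those qubits.

## 5 Lower bounds for arbitrary estimators

In this section, we show that both terms in Eq. (4) are necessary, even for nonlinear estimators. The first comes from a GHZ-type coherence that most settings miss. The second comes from the Fisher information, a tool applied to shadow tomography in Ref. [18]. Define
$$\mathcal V_n(M,K):=\sup_{\|O\|_2=1}\ \inf_{\hat O\ \mathrm{unbiased}}\ \sup_\rho\ \operatorname{Var}(\hat O).$$

**Proposition 3.** *(a) For all $n$, $M$ and $K$,*
$$\mathcal V_n(M,K)\ge\max\Big\{\Big(1-\frac M{3^n}\Big)\frac{(3/2)^n}{M},\ \ (1-2^{-n})^2\frac{\gamma^n}{MK}\Big\}.$$

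*(b) Let $0<\epsilon\le1/2$. Suppose each $O$ with $\|O\|_2=1$ has a possibly biased estimator whose error is at most $\epsilon$ with probability at least $2/3$, for every state. Then*
$$M\ge\tfrac16\min\{3^n,\ (3/2)^n\epsilon^{-2}\}.$$
*If $\epsilon\le\gamma^{-n/2}/20$, then also $MK\ge\gamma^n/(225\epsilon^2)$.*

The proof is in Appendix D. It also covers any nonadaptive choice of Pauli settings made without knowledge of $O$. Combining part (a) with Eq. (4) gives the optimal variance.

**Theorem 2.** *Let $V=M^{-1}[(3/2)^n+\gamma^n/K]$ and $K_*=[(2+\sqrt2)/3]^n$. For all $K\ge1$ and $1\le M\le3^n/2$,*
$$V/8\le\mathcal V_n(M,K)\le2V .$$
*Moreover, $\mathcal V_n/V\to1$ as $n\to\infty$ if $M=o(3^n)$ and $K/K_*$ tends to $0$ or to $\infty$.*

The restriction on $M$ is natural, since there are only $3^n$ distinct settings. The two terms of $V$ are equal at $K=K_*\approx1.138^n$. For $K=\lceil K_*\rceil$, a single round has variance at most $4(3/2)^n\|O\|_2^2$. Taking a median of $\mathcal O(\log(2L/\delta))$ means over rounds, as in Ref. [1], gives the following.

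**Corollary 1.** *Let $0<\epsilon,\delta<1$. Any $L$ observables of Frobenius norm at most one, chosen independently of the data, can all be estimated within $\epsilon$ with probability $1-\delta$ using*
$$M=\mathcal O\big((3/2)^n\epsilon^{-2}\log(2L/\delta)\big),\qquad MK=\mathcal O\big(\gamma^n\epsilon^{-2}\log(2L/\delta)\big).$$

Finally, consider the time cost $\mathcal C_MM+\mathcal C_KMK$ of Refs. [3,5]. To reach a worst-case variance $\epsilon^2\in[2^{-n},1]$ without bias, the choice $K=\lceil K_*\rceil$ minimizes both $M$ and $MK$ up to constants. It is therefore near-optimal whatever the hardware costs $\mathcal C_M$ and $\mathcal C_K$ are.

## 6 Conclusion and outlook

In this work, we determined the worst-case trade-off between settings and shots for unbiased estimation from random Pauli measurements. The worst-case XSnorm of the standard estimator can be lowered exponentially by post-processing, while its worst-case Snorm cannot. The remaining $(3/2)^n$ is the cost of drawing a setting that sees the signal at all.

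Several questions remain. First, for biased estimators our bound on settings is tight for all $2^{-n/2}\le\epsilon\le1/2$, but our bound on copies is proved only at exponentially small $\epsilon$. The number of copies needed at constant error is not settled here. Second, our rules come from optimization problems of size polynomial in $D$, and structured observables may admit cheaper ones. Third, splitting rules make sense for any Clifford ensemble, so it would be interesting to find the analogue of Lemma 2 for shallow circuits.

## A Proofs for observable-independent snapshots

### A.1 Proof of Lemma 1

We include a proof for completeness. The claim is that the second moment is at most $(2\gamma)^n|o|^2$, which is trivial for $n=0$.

Split $o$ by its first letter into vectors $o_I,o_X,o_Y,o_Z$, and let $r$ be the Bloch vector of the first qubit. Measuring that qubit gives axis $i$ and sign $\pm$ with probability $(1\pm r_i)/6$. Given this result, the other qubits are in some state, and the estimator is their standard estimator for the coefficient vector $o_I\pm3o_i$. By induction, the second moment is at most $(2\gamma)^{n-1}$ times
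$$\sum_{i,\pm}\frac{1\pm r_i}6|o_I\pm3o_i|^2=|o_I|^2+2\sum_ir_i\langle o_I,o_i\rangle+3\sum_i|o_i|^2 .$$
Put $x=|o_I|$ and $y=(\sum_i|o_i|^2)^{1/2}$. Since $|r|\le1$, this is at most $x^2+2xy+3y^2\le(2+\sqrt2)(x^2+y^2)=2\gamma|o|^2$. ∎

### A.2 Proof of Proposition 1

First consider the standard snapshot. Take $\rho=|0\rangle\langle0|^{\otimes n}$ and $O=[(c_0I+c_1Z)/\sqrt2]^{\otimes n}$, so that $\|O\|_2=1$. Every shot in the setting $s$ returns the same number, $\prod_i(c_0+3c_1\mathbf 1[s_i=Z])/\sqrt2$. Its second moment is
$$\big[(c_0^2+2c_0c_1+3c_1^2)/2\big]^n=\gamma^n,$$
and its squared mean is at most one. The variance is thus at least $(\gamma^n-1)/M$ for every $K$.

Now regard a general $R$ as a function of the projector $E=|s,\mathbf b\rangle\langle s,\mathbf b|$. For a product $U$ of single-qubit Clifford gates, let $R^U(E)=U^\dagger R(UEU^\dagger)U$. Since $U$ permutes the settings, $R^U$ is unbiased, and its variance on $(O,\rho)$ equals that of $R$ on $(UOU^\dagger,U\rho U^\dagger)$.

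The average $\bar R$ of all $R^U$ satisfies $\bar R(UEU^\dagger)=U\bar R(E)U^\dagger$. So $\bar R(|0\rangle\langle0|^{\otimes n})$ commutes with every $Z_i$, and it follows that
$$\bar R(s,\mathbf b)=\sum_{T\subseteq[n]}a_T\bigotimes_{i\in T}(-1)^{b_i}s_i$$
for some constants $a_T$. Unbiasedness forces $a_T=3^{|T|}/D$, so $\bar R$ is the standard snapshot. By convexity of the variance, some $R^U$ has variance at least $(\gamma^n-1)/M$ on $(O,\rho)$. ∎

## B Proof of Lemma 2

### B.1 The polytope

Write a vector $t$ on $\mathcal P_n$ as four vectors $t_I,t_X,t_Y,t_Z$ on $\mathcal P_{n-1}$, according to the first letter. Inequalities between vectors are entrywise.

Set $\mathcal T_0=[0,1]$. A vector $t\in[0,1]^{\mathcal P_n}$ belongs to $\mathcal T_n$ if it satisfies the following condition and the two conditions obtained by cyclically permuting $X,Y,Z$. There exist nonnegative vectors $m,d$ and nonnegative numbers $\mu_1,\mu_2,\mu_3$ with
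$$t_X\le m,\qquad t_Y\le m,\qquad d\le m,\qquad t_X+t_Y\le m+d,\tag{5}$$
$$m\in\mu_1\mathcal T_{n-1},\qquad g:=\frac{4m+17d}{21}\in\mu_2\mathcal T_{n-1},\qquad t_I+t_Z\in\mu_3\mathcal T_{n-1},\tag{6}$$
$$\mu_2\le\mu_1\le1,\qquad2\mu_1+\mu_3\le3,\qquad\mu_1+\tfrac74\mu_2+\tfrac32\mu_3\le3.\tag{7}$$

Membership in $\mu\mathcal T_{n-1}$ is expressed by homogenizing the inequalities for $\mathcal T_{n-1}$. Hence $\mathcal T_n$ is a polytope, and the size of its description obeys $L_n\le9L_{n-1}+\mathcal O(4^n)$. This gives $L_n=\mathcal O(9^n)$. By induction, $\mathcal T_n$ contains $0$ and is downward closed: $0\le t'\le t\in\mathcal T_n$ implies $t'\in\mathcal T_n$.

### B.2 Quantum states belong to the polytope

We show by induction that $t_P=|\langle v|P|u\rangle|^2$ defines a point of $\mathcal T_n$ for any unit vectors $u,v$. The case $n=0$ is clear. A Clifford gate on the first qubit permutes the axes up to signs, so it suffices to verify Eqs. (5)–(7) as written.

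Write $|u\rangle=|0\rangle|u_0\rangle+|1\rangle|u_1\rangle$, and likewise for $v$. Put
$$z_{ab}(Q)=\langle v_a|Q|u_b\rangle,\qquad\alpha_{ab}=\|v_a\|\,\|u_b\| .$$
Then $\sum_{a,b}\alpha_{ab}^2=1$. By induction, $|z_{ab}|^2=\alpha_{ab}^2\xi_{ab}$ for some $\xi_{ab}\in\mathcal T_{n-1}$. Moreover,
$$t_I,\,t_Z=|z_{00}\pm z_{11}|^2,\qquad t_X,\,t_Y=|z_{01}\pm z_{10}|^2 .$$

Let $\alpha\ge\beta$ be the two numbers $\alpha_{01},\alpha_{10}$, and let $\xi,\zeta$ be the corresponding vectors $\xi_{ab}$. The Cauchy–Schwarz inequality gives $\alpha+\beta\le1$. Choose
$$m=(\alpha+\beta)(\alpha\xi+\beta\zeta),\qquad d=\alpha(\alpha-\beta)\xi .$$
Then $t_X,t_Y\le(\alpha\sqrt\xi+\beta\sqrt\zeta)^2\le m$ and $d\le m$. Also
$$m+d=2\alpha^2\xi+(\alpha+\beta)\beta\zeta\ge2\alpha^2\xi+2\beta^2\zeta=t_X+t_Y .$$
This proves Eq. (5).

Since $t_I+t_Z=2\alpha_{00}^2\xi_{00}+2\alpha_{11}^2\xi_{11}$ and $\mathcal T_{n-1}$ is convex, Eq. (6) holds with
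$$\mu_1=(\alpha+\beta)^2,\qquad\mu_2=\frac{4(\alpha+\beta)^2+17\alpha(\alpha-\beta)}{21},\qquad\mu_3=2-2\alpha^2-2\beta^2 .$$
These numbers satisfy $\mu_2\le\mu_1\le1$ and $2\mu_1+\mu_3=2+4\alpha\beta\le3$. Finally,
$$3-\mu_1-\tfrac74\mu_2-\tfrac32\mu_3=\tfrac14\alpha^2-\tfrac54\alpha\beta+\tfrac53\beta^2=\tfrac14\big(\alpha-\tfrac52\beta\big)^2+\tfrac5{48}\beta^2\ge0 .$$
This proves Eq. (7) and completes the induction.

For a mixed state $\sigma=\sum_kp_k|\psi_k\rangle\langle\psi_k|$, one has $t^\sigma\le\sum_kp_kt^{\psi_k}$. Convexity and downward closure give $t^\sigma\in\mathcal T_n$.

### B.3 The counting inequality

For $A\subseteq\mathcal S_n$, let $[A]$ be the set of strings that are measured only by settings in $A$. Then
$$[A]\cap[B]=[A\cap B],\qquad[A]\cup[B]\subseteq[A\cup B],\qquad H\subseteq[N(H)] .$$
It therefore suffices to prove
$$\Phi(t,A):=\sum_{P\in[A]}\sqrt{(8/7)^{j_P}\,t_P}\le|A|\qquad\text{for }t\in\mathcal T_n .$$
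This is clear for $n=0$. In the induction step we use $\Phi(\mu t,A)=\sqrt\mu\,\Phi(t,A)$.

Let $A_i=\{s'\in\mathcal S_{n-1}:(i,s')\in A\}$ for $i=X,Y,Z$, and let $A_I=A_X\cap A_Y\cap A_Z$. For each of the four letters $i$, the string $i\otimes Q$ lies in $[A]$ exactly when $Q\in[A_i]$. Write $N_i=|A_i|$. By cyclic symmetry we may assume
$$N_I\le N_Z\le\min\{N_X,N_Y\}.$$

*Strings starting with $X$ or $Y$.* The function $z\mapsto\big(1+\sqrt{(4+17z)/21}\big)^2$ is concave on $[0,1]$. It exceeds $2$ at $z=0$ and equals $4$ at $z=1$, so it is at least $2(1+z)$. Taking $z=d/m$ where $m>0$ and using Eq. (5), we get entrywise
$$\sqrt{t_X}+\sqrt{t_Y}\le\sqrt{2(m+d)}\le\sqrt m+\sqrt g .$$
Use this bound for $Q$ in both $[A_X]$ and $[A_Y]$. For $Q$ in only one of them, use $t_X,t_Y\le m$. By induction, these strings contribute at most
$$\begin{aligned}
\Phi(m,A_X\cup A_Y)+\Phi(g,A_X\cap A_Y)&\le\sqrt{\mu_1}\,|A_X\cup A_Y|+\sqrt{\mu_2}\,|A_X\cap A_Y|\\
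&\le\sqrt{\mu_1}\,(N_X+N_Y)-(\sqrt{\mu_1}-\sqrt{\mu_2})N_I .
\end{aligned}$$
The last step uses $\mu_2\le\mu_1$ and $|A_X\cap A_Y|\ge N_I$.

*Strings starting with $I$ or $Z$.* Let $e=t_I+t_Z$. For $Q\in[A_I]$, use $\sqrt{t_Z}+\sqrt{8t_I/7}\le\sqrt{15e/7}$. For the other $Q\in[A_Z]$, use $t_Z\le e$. These strings contribute at most
$$\Phi(e,A_Z)+\big(\sqrt{15/7}-1\big)\Phi(e,A_I)\le\sqrt{\mu_3}\,\big[N_Z+\big(\sqrt{15/7}-1\big)N_I\big].$$

Adding the two contributions and regrouping,
$$\begin{aligned}
\Phi(t,A)\le{}&\sqrt{\mu_1}\,(N_X+N_Y-2N_Z)+(2\sqrt{\mu_1}+\sqrt{\mu_3})(N_Z-N_I)\\
&+\big(\sqrt{\mu_1}+\sqrt{\mu_2}+\sqrt{15\mu_3/7}\big)N_I .
\end{aligned}$$
The three combinations of the $N_i$ are nonnegative. By Eq. (7) and the Cauchy–Schwarz inequality, their coefficients are at most
$$1,\qquad\sqrt{3(2\mu_1+\mu_3)}\le3,\qquad\sqrt{\big(1+\tfrac47+\tfrac{10}7\big)\big(\mu_1+\tfrac74\mu_2+\tfrac32\mu_3\big)}\le3 .$$
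Hence $\Phi(t,A)\le N_X+N_Y+N_Z=|A|$. ∎

## C Proofs for optimized rules

### C.1 Proof of Proposition 2

Let $\pi$ be balanced, and put $\lambda(P)=\min_{s\succeq P}\lambda_s$. If $o_P\ne0$ and $\pi(s|P)>0$, then $\lambda_s=\lambda(P)$. Otherwise, moving a little probability from $s$ to a less loaded setting would decrease $\sum_s\lambda_s^2$.

Strings with $o_P=0$ can be omitted in Eq. (2), so
$$\Gamma_2^\pi(\sigma,O)\le3^n\sum_P\lambda(P)\,t^\sigma_P=3^n\int_0^\infty\sum_{P:\,\lambda(P)>x}t^\sigma_P\,dx .$$
Every setting that measures a string with $\lambda(P)>x$ has load above $x$. By Lemma 2 and $t^\sigma_P\le\sqrt{t^\sigma_P}$, the integrand is at most $|\{s:\lambda_s>x\}|$. The integral is thus at most $\sum_s\lambda_s=|o|^2$, and $3^n|o|^2=(3/2)^n\|O\|_2^2$.

A string of full weight is measured by exactly one setting. In its eigenstates every rule gives $\Gamma_2^\pi=3^n$, which is the equality case. ∎

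### C.2 Proof of Theorem 1

We use two classical results.

* *Supply–demand theorem* [19]. If $u_P\ge0$ and $\sum_{P\in H}u_P\le|N(H)|$ for all $H$, then some splitting rule satisfies $\sum_P\pi(s|P)u_P\le1$ for every $s$.
* *Minimax theorem* [20]. Consider a continuous function on a product of two nonempty compact convex sets in Euclidean spaces. If it is convex in the first argument and concave in the second, then its min–max equals its max–min.

Fix $\theta>0$, and set
$$B_1=\big[(2\gamma)^n+(3/\sqrt\theta)^n\big]|o|^2,\qquad B_2=3^n\big[1+(31\theta/24)^n\big]|o|^2 .$$
Let $\Pi$ be the set of rules with $\|O\|^2_{\mathrm{shadow},\pi}\le B_1$. It is compact and convex, since each $\Gamma_1^\pi(\sigma,O)$ is a convex quadratic function of $\pi$.

*Step 1: a rule for a given $t\in\mathcal T_n$.* Put $u_P=\sqrt{(8/7)^{j_P}t_P}$, so that $u_P\ge t_P$. By Lemma 2 and the supply–demand theorem, there is a rule $\pi'$ with $\sum_P\pi'(s|P)u_P\le1$ for every $s$.

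Call $P$ heavy if $u_P\ge\theta^{n/2}$, and light otherwise. Let $\pi$ equal $\pi'$ on heavy strings and the uniform rule on light strings. For every $s$,
$$\sum_{P\ \mathrm{heavy}}\pi(s|P)\le\theta^{-n/2},\qquad\sum_{P\ \mathrm{heavy}}\pi(s|P)\,t_P\le1 .\tag{8}$$
A light string has $t_P\le\theta^n(7/8)^{j_P}$, so
$$\sum_{P\ \mathrm{light}}\pi(s|P)\,t_P\le\theta^n\sum_{P\preceq s}(7/24)^{j_P}=(31\theta/24)^n .$$
Equation (2) now gives $\Psi(\pi,t)\le B_2$.

*Step 2: this rule lies in $\Pi$.* Split $O=O^{\mathrm h}+O^{\mathrm l}$ into its heavy and light terms. By the Cauchy–Schwarz inequality and Eq. (8),
$$\|O^{\mathrm h}_s\|_\infty^2\le9^n\theta^{-n/2}\sum_{P\ \mathrm{heavy}}\pi(s|P)\,o_P^2 .$$
Averaging over $s$ gives $\Gamma_1^\pi(\sigma,O^{\mathrm h})\le(3/\sqrt\theta)^n|o^{\mathrm h}|^2$ for every state $\sigma$. Lemma 1 gives $\Gamma_1^\pi(\sigma,O^{\mathrm l})\le(2\gamma)^n|o^{\mathrm l}|^2$.

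For fixed $\pi$ and $\sigma$, the square root of $\Gamma_1^\pi$ is a seminorm of the observable. Therefore
$$\Gamma_1^\pi(\sigma,O)\le\big[(3/\sqrt\theta)^{n/2}|o^{\mathrm h}|+(2\gamma)^{n/2}|o^{\mathrm l}|\big]^2\le B_1,$$
where we used the Cauchy–Schwarz inequality and $|o^{\mathrm h}|^2+|o^{\mathrm l}|^2=|o|^2$.

*Step 3: one rule for all states.* The function $\Psi$ is continuous, and convex in $\pi$. It is concave in $t$, being a nonnegative combination of the terms $\sqrt{t_Pt_Q}$. By Steps 1 and 2,
$$\min_{\pi\in\Pi}\max_{t\in\mathcal T_n}\Psi(\pi,t)=\max_{t\in\mathcal T_n}\min_{\pi\in\Pi}\Psi(\pi,t)\le B_2 .$$
Since every $t^\sigma$ lies in $\mathcal T_n$, a minimizer on the left has squared XSnorm at most $B_2$ and squared Snorm at most $B_1$.

*Step 4: the constants.* Take $\theta=24/31$. Then
$$9/\theta=11.625<6+4\sqrt2=(2\gamma)^2 .$$
Hence $B_2=2(3/2)^n\|O\|_2^2$ and $B_1\le2\gamma^n\|O\|_2^2$, and Eq. (4) follows from Eq. (1). For a fixed $\theta$ strictly between $9/(2\gamma)^2$ and $24/31$, both factors $2$ become $1+o(1)$. ∎

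## D Proof of Proposition 3

For part (b), we use the standard two-point argument. If two states have expectation values more than $2\epsilon$ apart, the estimator distinguishes them with probability $2/3$. Their data distributions must then have total variation distance at least $1/3$.

### D.1 The number of settings

For $1\le k\le n$, let $\ell=n-k+1$ and
$$\Delta=2^{-k}Z^{\otimes(k-1)}\otimes\big(|0^\ell\rangle\langle1^\ell|+|1^\ell\rangle\langle0^\ell|\big).$$
Its nonzero eigenvalues are $\pm2^{-k}$, each with multiplicity $2^{k-1}$. Thus $\rho_\pm=|\Delta|\pm\Delta$ are states. The observable $O=2^{k/2}\Delta$ has $\|O\|_2=1$ and $\operatorname{tr}(O\rho_\pm)=\pm2^{-k/2}$.

The bracket in $\Delta$ is a combination of the $2^{\ell-1}$ strings in $\{X,Y\}^\ell$ with an even number of $Y$'s. So $\Delta$ consists of $2^{n-k}$ strings of full weight, and only $2^{n-k}$ settings distinguish $\rho_+$ from $\rho_-$. At least one of them is drawn with probability
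$$p\le M\,2^{n-k}/3^n .$$
If none is drawn, the data have the same distribution under both states.

For part (a), take $k=n$. Let $c$ be the common conditional mean of the estimator when no distinguishing setting is drawn. For one of the two states, $h=c-\operatorname{tr}(O\rho_\pm)$ satisfies $h^2\ge2^{-n}$. By unbiasedness, the conditional mean error on the complementary event is $-(1-p)h/p$. Hence
$$\operatorname{Var}(\hat O)\ge(1-p)h^2+\frac{(1-p)^2}ph^2=\frac{1-p}ph^2\ge\Big(\frac{3^n}M-1\Big)2^{-n},$$
which is the first bound.

For part (b), take the largest $k\le n$ with $2^{-k/2}>\epsilon$. Then $2^k\ge\min\{2^n,1/(2\epsilon^2)\}$. The total variation distance is at most $p$, so $p\ge1/3$. This gives $M\ge\frac13(3/2)^n2^k$, as required.

### D.2 The number of copies

Let $W=(X+Y+Z)/\sqrt3$ and
$$\tau=\Big(\frac{I+W}2\Big)^{\otimes n},\qquad O=\Big(\frac{c_0I+c_1W}{\sqrt2}\Big)^{\otimes n},\qquad\Delta=O-\operatorname{tr}(O)\,\tau .$$
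Then $\|O\|_2=1$ and $\operatorname{tr}\Delta=0$. From $c_0(c_0+c_1)=1/2$ and $2c_1^2=\gamma$, one gets
$$\operatorname{tr}(O\Delta)=1-2^{-n},\qquad\|\Delta\|_1\le2\|O\|_1=2\gamma^{n/2}.$$

Write $A_{s\mathbf b}=\langle s,\mathbf b|A|s,\mathbf b\rangle$, and note that every $\tau_{s\mathbf b}$ is positive. The following sum factorizes over the qubits:
$$\mathbb E_s\sum_{\mathbf b}\frac{O_{s\mathbf b}^2}{\tau_{s\mathbf b}}=\Big[\sum_\pm\frac{(c_0\pm c_1/\sqrt3)^2}{1\pm1/\sqrt3}\Big]^n=(3c_0^2-2c_0c_1+c_1^2)^n=\gamma^{-n}.$$
Replacing $O$ by $\Delta$ lowers it by $\operatorname{tr}(O)^2$.

For $0<\eta<1$, consider
$$\rho_x=(1-\eta)\tau+\eta\frac{|\Delta|}{\|\Delta\|_1}+x\Delta,$$
which is a state for $|x|\le\eta/\|\Delta\|_1$. The distribution of the settings does not depend on $x$, and the shots are conditionally independent. So the Fisher information of all the data at $x=0$ is
$$F=MK\;\mathbb E_s\sum_{\mathbf b}\frac{\Delta_{s\mathbf b}^2}{(\rho_0)_{s\mathbf b}}\le\frac{MK\gamma^{-n}}{1-\eta}.$$

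For part (a), the Cramér–Rao inequality gives $\operatorname{Var}(\hat O)\ge(1-2^{-n})^2/F$ at $\rho_0$. Letting $\eta\to0$ proves the second bound.

For part (b), take $\eta=1/2$ and $x=5\epsilon$, which is allowed since $\epsilon\le\gamma^{-n/2}/20$. The expectation values in $\rho_x$ and $\rho_0$ differ by $5\epsilon(1-2^{-n})>2\epsilon$. Bounding the relative entropy of each shot by its $\chi^2$-divergence shows that the relative entropy of the data is at most $x^2F$. Pinsker's inequality then gives
$$\tfrac19\le\tfrac12x^2F\le25\epsilon^2MK\gamma^{-n},$$
which is the claimed bound. ∎

Finally, suppose the $M$ settings have any joint distribution fixed independently of $O$ and of the outcomes. Conjugate either example by a uniformly random product of single-qubit Clifford gates. The expected number of distinguishing settings in Appendix D.1, and the Fisher information in Appendix D.2, then average to their values for uniform settings. In each case some conjugate attains at most this average, so the same lower bounds hold.
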